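# LCFT: Under Subproblem Overlap, the Verifier's VC Dimension Governs Learning from Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Starting rollouts from a *hint*, a prefix of a demonstrated solution, is known to accelerate reinforcement fine-tuning exponentially when the model can reproduce the demonstration. We ask what hints achieve on unseen problems when it cannot. We allow any finite policy class $\Pi$ and any demonstrator, and each problem has its own hidden binary verifier from a known class of VC dimension $D$. The hints need only *overlap* the policy we compete with: at each of the $H$ steps, the demonstrations reach each of its subproblems at least $1/C$ times as often as it does.

We propose Local-Critic Fine-Tuning (LCFT), whose expected pass@1 is within $\varepsilon$ of every such policy in $\Pi$. It uses $O(CH\log|\Pi|/\varepsilon)$ demonstrations in expectation. Its number of verifier calls is linear in $D$ and polynomial in $H$, $C$, $\log|\Pi|$, $1/\varepsilon$ and the branching factor. No value-function class or completeness assumption is needed.

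Conversely, every verifier class has a policy class for which any learner that draws at most $2^D$ problems and outputs a member of the class needs $\Omega(D)$ calls. Among learners making polynomially many calls, the number of demonstrations is worst-case optimal up to logarithmic factors. These bounds count demonstrations and verifier calls, not running time.

> “举一隅不以三隅反，则不复也。”
> "If I show one corner and the student does not return with the other three, I do not repeat the lesson."
> — 孔子 (Confucius)

## 1 Introduction

A worked solution can be used in two ways.

- **As a target.** Supervised fine-tuning (SFT) trains the model to reproduce it.
- **As a starting point.** Reinforcement fine-tuning (RFT) with hints reveals a prefix and rewards any correct completion.

Liu, Farina and Ozdaglar (2025) combine the two in Unified Fine-Tuning (UFT). On a search tree with branching factor $B$ and height $H$, they prove that RFT must check $\Omega(B^H)$ leaves, whereas UFT checks polynomially many. Their theorem concerns one problem and a tabular policy. Setlur et al. (2026) allow function approximation, but assume that some policy in the class reproduces the demonstrations. In both settings, imitation is already enough.

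Hints are most interesting when imitation is not enough. A human solution may rely on insights that the model cannot represent, while the model has a different method that works. We would like it to find that method from hinted practice and then use it on new problems without hints.

Existing theory is discouraging here. The classical algorithms for learning from reset states require the policy class to be closed under policy improvement (Kakade and Langford, 2002; Bagnell et al., 2003). Without this *completeness* assumption, the cost can be exponential in $H$ even when the resets cover every policy (Krishnamurthy et al., 2025; Li, 2026).

We show that, given overlap, the deciding property in a search tree is how simple it is to *check* solutions of one problem. Checking on one problem may be simple even though the checks on different problems are unrelated, so that no reward model can be learned across problems. LCFT exploits this by fitting a temporary critic at each hint, using only rollouts from that hint. It then favors policies whose predicted success rises after their next step. A detailed comparison with earlier work is in Appendix A.

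### 1.1 Contribution

Throughout, policy classes are finite, verifiers are binary and belong to a known class, and overlap is as in Definition 1.

1. **Generalization without realizability.** LCFT competes with every policy in the class that the hints overlap, using polynomially many demonstrations and verifier calls when $D$ and $C$ are polynomial (Theorem 4). The demonstrator need not belong to the class.
2. **A characterization.** Polynomial cost is achievable for all policy classes, with output in the class, exactly when $D$ is polynomial (Theorem 1 and Corollary 5).
3. **Necessary resources.** In the worst case, the number of demonstrations is optimal up to logarithmic factors among learners with polynomially many calls (Theorem 2). A learner that checks only about $D/H$ responses per problem can need exponentially many problems or calls (Theorem 3).
4. **An oracle-efficient variant.** For deterministic policies, polynomially many maximizations over the class suffice. When each problem has polynomially many correct solutions, each maximization is supervised learning on verified solutions (Theorem 6).

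## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. Juxtaposition of strings denotes concatenation. We assume $B\ge2$, $|\Pi|\ge2$, $C\ge1$ and $\varepsilon\in(0,1)$.

**Search Tree.** A *problem* consists of a visible prompt $x$ and a hidden verifier $R\colon[B]^H\to\{0,1\}$. A *task* is an unknown, countably supported distribution over triples $(x,R,y^*)$, where $y^*\in[B]^H$ is the demonstration. The prompt need not determine $R$. Our upper bounds allow incorrect demonstrations, and our lower bounds use only correct ones.

A *state* of height $h$ is $s=(x,R,u)$ with $u\in[B]^h$. Its child under token $a$ is $sa=(x,R,ua)$. A policy $\pi(\cdot\mid s)$ sees only $(x,u)$. Let $V^\pi(s)$ be the probability that $\pi$ completes $s$ correctly. Let $V^\pi$ be its pass@1 from the root of a fresh problem.

The learner knows a finite class $\Pi$ of possibly stochastic policies. It draws independent problems, deciding before each draw whether to receive the demonstration too. A *verifier call* returns $R(y)$ for a problem already drawn and any response $y$. As in Liu et al. (2025), exploration is measured by the number of leaves checked. A learner is *proper* if its possibly random output belongs to $\Pi$.

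**Verifier Class.** Every $R$ belongs to a known class $\mathcal R$ of VC dimension $D$. If each problem has at most $K$ correct responses, we can take $D\le K$. If each verifier has an $m$-bit description, including any private tests, we can take $D\le m$, however many responses it accepts.

The *residual verifier* at $s=(x,R,u)$ is $R_s(v)=R(uv)$. Let $\mathcal R_h$ be the class of all residuals of members of $\mathcal R$ at height $h$. By Lemma 9, its VC dimension is at most
$$d:=3(D+H\ln B).$$

**Subproblems.** Two states of the same height pose the same *subproblem* if

- they have the same residual verifier, and
- every $\pi\in\Pi$ has the same action distribution at the two states, and also after any common continuation.

Write $\tau(s)$ for the subproblem of $s$. It is never revealed to the learner. Note that $\tau(s)$ and $a$ determine $\tau(sa)$.

For example, suppose that policies for the Countdown game read only the target and the remaining numbers. These data then determine the subproblem, whichever prompt and moves produced them.

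Let $\mu_h^\pi$ be the law of the subproblem at height $h$ when $\pi$ runs on a fresh problem. Let $\mu_h^*$ be the corresponding law along the demonstration.

**Definition 1 (Overlap).** The hints *$C$-overlap* $\pi$ if $\mu_h^\pi\le C\mu_h^*$ pointwise for all $h<H$. More generally, call a state $s$ of height $h$ *covered* if $\mu_h^\pi(\tau(s))\le C\mu_h^*(\tau(s))$, and define
$$V_C^\pi:=\Pr_\pi\big(\text{the response is correct and }s_0,\dots,s_{H-1}\text{ are all covered}\big).$$

We compete with $V_C^\pi$. It equals $V^\pi$ under $C$-overlap, and also when only the successful trajectories are covered.

Overlap can be much weaker than asking the demonstrator to produce $\pi$'s response. In Theorem 3, $C=2$ although this happens with probability $2^{-(H-1)}$.

## 3 Local-Critic Fine-Tuning (LCFT)

LCFT maintains a distribution $p$ over $\Pi$. It has two components: critics fitted at single states, and an objective that rewards disagreement between neighboring critics.

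### 3.1 Exploration with Local Critics

We use the following published result.

**Fact (Haussler, Littlestone and Warmuth, 1994).** Every binary class of VC dimension at most $d$ has a prediction rule with the following property. For every input distribution and every target in the class, its expected error after $N$ independent labeled examples is at most $2d/(N+1)$.

The *local critic* at a state $s$ of height $h<H$ is built in three steps.

1. Draw $N$ policies independently from $p$, and sample one completion of $s$ from each.
2. Label the completions with the verifier. Apply the rule above for $\mathcal R_h$ to obtain $\widehat R_s\colon[B]^{H-h}\to\{0,1\}$.
3. For every $\pi\in\Pi$, let $\widehat V_s(\pi)$ be the probability that $\widehat R_s$ accepts a completion of $s$ by $\pi$.

The third step needs no verifier calls. At a leaf, $\widehat V_s(\pi)$ is the true reward, obtained with one call.

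A local critic is accurate for a typical policy drawn from $p$. It may be entirely wrong about the best policy, whose weight can be exponentially small. The objective is designed to detect this situation.

### 3.2 Objective Function

At a hint $s$, fit critics at $s$ and at its $B$ children. The *surprise* of $\pi$ is
$$b_s(\pi):=\Big[\sum_{a=1}^B\pi(a\mid s)\,\widehat V_{sa}(\pi)-\widehat V_s(\pi)\Big]_+\in[0,1].\tag{1}$$
Let $s_0$ be the root of a fresh problem, $s_l^*$ the state after $l$ demonstrated tokens, and $l$ uniform on $\{0,\dots,H-1\}$. The objective is
$$\mathcal J(\pi):=\mathbb E\,\widehat V_{s_0}(\pi)+CH\cdot\mathbb E\,b_{s_l^*}(\pi).\tag{2}$$

Suppose $\pi$ succeeds although the root critic predicts failure. The critic at the leaf is exact, so the prediction must rise somewhere along the trajectory. Under overlap, the hints also visit the subproblems where it rises. Thus the second term of (2) repays whatever the first term misses.

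On the other hand, true values have zero surprise. The second term is therefore small on average under $p$, where the critics are accurate.

**Remark.** The argument never assumes that later steps have been learned before earlier ones. Consequently, errors add over the $H$ steps instead of being multiplied by $C$ at each step.

### 3.3 Algorithm Outline

The parameters are a step size $\eta$, a hint probability $\rho$, a group size $N$ and a number of rounds $T$. Start with $w_1\equiv1$. In round $t=1,\dots,T$:

- Set $p_t\propto w_t$. All critics in this round use $p_t$.
- Draw a problem, together with its demonstration with probability $\rho$.
- Fit the root critic and set $v_t=\widehat V_{s_0}$.
- If there is a demonstration, draw $l$ and set $b_t=b_{s_l^*}$. Otherwise set $b_t=0$.
- Update $w_{t+1}(\pi)=w_t(\pi)\big(1+\eta v_t(\pi)+b_t(\pi)\big)$.

Return a policy $\widehat\pi$ drawn from $\frac1T\sum_tp_t$. It uses neither hints nor a verifier at test time.

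## 4 Theoretical Justification

Both sources of information are needed. Without demonstrations, the $B^H/4$ lower bound of Liu et al. (2025) applies already to verifiers with one correct response, for which $D=1$.

Without verifier calls, take $H=1$ and correct set $\{\theta,e\}$, where $\theta\in\{1,2\}$ is fixed and $e\in\{3,4\}$ is uniform and hidden. A demonstrator that always shows $e$ has overlap $1$. Yet no learner can exceed pass@1 of $1/2$ for both values of $\theta$.

We first give three lower bounds for learners that have both sources.

**Theorem 1 (Lower Bound on Verifier Calls).** Let $\mathcal R$ be any verifier class with $D\ge4$. There are a class of $D^3$ deterministic policies and a family of tasks with verifiers in $\mathcal R$ such that:

- In each task, the hints $24$-overlap a policy in the class with pass@1 equal to $1$.
- Every proper learner using at most $2^D$ problems and at most $D/300$ verifier calls has $\mathbb E V^{\widehat\pi}\le15/16$ on some task.

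**Theorem 2 (Lower Bound on Demonstrations).** Let $J,M\ge1$ and $k\ge4$ be integers, and let $C\ge2$ and $\varepsilon\le1/8$. Set $B=4$ and $H=Jk+1$. There are a class with $\log_2|\Pi|=Mk$ and a family of tasks, with at most $H$ correct responses per problem, such that:

- In each task, the hints $C$-overlap a policy in the class with pass@1 equal to $1$.
- If a learner makes at most $2^{k-2}-2$ calls and achieves $\mathbb EV^{\widehat\pi}\ge1-\varepsilon$ on every task, then on some task its expected number of demonstrations is at least
$$\frac{C(H-1)\log_2|\Pi|}{16\,\varepsilon k^2}.$$

For polynomially many calls, $k$ can be logarithmic. The factor $H$ contrasts with imitation of a deterministic demonstrator in the class, where the number of demonstrations need not depend on $H$ (Foster et al., 2024).

**Theorem 3 (Lower Bound on Group Size).** Let $H\ge4$, $g\ge1$ and $B=2$. There are a verifier class with $D\le(g+2)H$, a class of $2^H$ policies and a family of tasks such that:

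- In each task, the hints $2$-overlap a policy in the class with pass@1 equal to $1$.
- Every learner using at most $Q$ problems, at most $Q$ calls, and at most $g$ calls per problem has $\mathbb EV^{\widehat\pi}\le\frac12+Q\,2^{-(H-1)}$ on some task.

Theorems 2 and 3 allow improper learners. Theorem 3 applies to UFT with any architecture and hint schedule, provided it checks at most $g$ rollouts per problem over the whole run. The proofs are in Appendices B–D.

We now state the main result.

**Theorem 4 (Informal).** For every finite $\Pi$, every given $C$ and $\varepsilon$, and every task with verifiers in $\mathcal R$, LCFT achieves
$$\mathbb EV^{\widehat\pi}\ge\max_{\pi\in\Pi}V_C^\pi-\varepsilon.$$
It uses $O(CH\log|\Pi|/\varepsilon)$ demonstrations in expectation and
$$O\!\left(\frac{(D+H\log B)\,B^2C^2H^2\log|\Pi|}{\varepsilon^3}\right)$$
verifier calls.

The formal version is in Appendix E. The number of demonstrations does not depend on the verifier class, and neither bound depends on the number of subproblems. On the tasks of Theorem 3, LCFT needs only $\mathrm{poly}(g,H,1/\varepsilon)$ calls.

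**Corollary 5 (Characterization).** Fix a family of verifier classes indexed by $(H,B)$. The following are equivalent.

1. Their VC dimension is bounded by a polynomial in $H$ and $B$.
2. For all finite $\Pi$ and all $C,\varepsilon$, some proper learner achieves the guarantee of Theorem 4 on every task, with the numbers of problems and calls bounded by one polynomial in $H,B,C,\log|\Pi|,1/\varepsilon$.

*Proof.* Theorem 4 gives $1\Rightarrow2$. For the converse, assume $D\ge4$ and apply Theorem 1 with $C=24$ and $\varepsilon=1/32$. Since $D\le B^H$, its policy class has $\ln|\Pi|\le3H\ln B$. The learner's budget is therefore at most a polynomial $P(H,B)$, and Theorem 1 forces $D<300P(H,B)$. ∎

## 5 Computational Cost of LCFT

LCFT keeps one weight per policy. For deterministic policies, a short list of checkpoints can replace these weights.

Suppose each $\mathcal R_h$ has a deterministic online learner that makes at most $L$ mistakes on any sequence labeled by a member of $\mathcal R_h$. The halving algorithm and Sauer's lemma always give $L=O((D+1)H\log B)$. In round $t$:

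- Define the critic at a non-leaf state $s$ by feeding this learner the labeled completions of $s$ by $\pi_1,\dots,\pi_{t-1}$, in order. Its prediction on $\pi$'s completion is $\widehat V_s(\pi)$. Leaf critics remain exact.
- Draw $n$ fresh demonstrated problems, each with a uniform hint length.
- Let $\pi_t\in\Pi$ maximize the empirical version of (2).

Return one of $\pi_1,\dots,\pi_T$ uniformly at random.

**Theorem 6.** Let $\Pi$ be a finite class of deterministic policies and $L\ge1$. Set
$$T=\lceil4LBCH/\varepsilon\rceil,\qquad n=\lceil8C^2H^2\ln|\Pi|/\varepsilon^2\rceil.$$
Then this variant achieves $\mathbb EV^{\widehat\pi}\ge\max_\pi V_C^\pi-\varepsilon$. It uses $T$ exact maximizations, $nT$ demonstrations and at most $(B+2)nT^2$ verifier calls.

Suppose each problem has at most $K$ correct responses. The online learner can then accept exactly the completions it has seen verified, which gives $L=K$. In this case the empirical objective is a weighted exact-match score on two explicit datasets:

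- correct responses produced by earlier checkpoints, with weight $1$;
- correct completions of a hint obtained by forcing one token and then running an earlier checkpoint, which no earlier checkpoint produces from the hint unaided, with weight $CH$.

For polynomial $K$, the algorithm therefore needs only polynomially many rollouts and calls to a supervised learner for exact-match loss.

## 6 Conclusion and Limitations

Under overlap, hints make every finite policy class learnable with polynomially many verifier calls, provided each problem's verifier comes from a known class of polynomial VC dimension. For proper learning, this condition is also necessary.

The results have four main limitations.

- Overlap requires all policies in the class to treat equivalent subproblems alike. If the class distinguishes every history, overlap becomes coverage of entire prefixes.
- The verifier is a noiseless black box. When a demonstration reveals it completely, as in plain final-answer matching, the remaining difficulty is computational.
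- We do not prove a polynomial running time. The maximizations in Theorem 6 may be hard.
- We have not optimized the polynomial factors in the number of calls, and we report no experiments.

## A Related Work

**Hints for Reasoning.** Xi et al. (2024) and Liu et al. (2025) train from solution prefixes, and we adopt the latter's search-tree model. Setlur et al. (2026) analyze natural policy gradient with realizable demonstrations and a critic class shared across problems. They also observe transfer to strategies absent from the hints, which their theory does not cover. Qu et al. (2026) attribute transfer to overlap between guided and unguided states. Definition 1 is one formalization of that idea, as single-policy concentrability over subproblems.

**Policy Learning with Resets.** The closest positive result is that of Krishnamurthy et al. (2025). They learn arbitrary policy classes using resets and local simulation, in Block MDPs with few latent states, when the resets cover every transition distribution. Their use of test-policy rollouts to identify a state is a precursor of our local critics.

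We need coverage of only one policy, and we assume no small latent structure. Even for verifiers with one correct response, the matrix $(V^\pi(s))_{s,\pi}$ can contain an identity matrix of size $B^H$. However, their model and that of Li (2026) allow unknown stochastic transitions, whereas transitions in a search tree are known. The results are therefore formally incomparable. Jia et al. (2023) characterize agnostic learning with a generative model through the policy class, while our characterization is through the verifier class.

**Learning from Demonstrations.** Joshi et al. (2025) allow an arbitrary demonstrator when one reward function from a small class describes *all* prompts. Here every problem has its own verifier, so the logarithmic size of such a class can grow with the number of prompts.

**Techniques.** Telescoping Bellman residuals is standard (Jiang et al., 2017). Locating the step where a prediction changes goes back at least to Rivest and Schapire (1993). Multiplicative promotion of hypotheses appears in Littlestone (1988) and Joshi et al. (2025). Simmons-Edler et al. (2020) use temporal-difference error as an exploration reward. The information argument in Appendix B is a variant of the hide-and-seek problem of Shamir (2014).

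## B Proof of Theorem 1

We use the standard maximal inequality: among $k$ averages, each of $n$ independent $[0,1]$ variables, the largest excess over the mean has expectation at most $\sqrt{\ln k/(2n)}$.

### B.1 Construction

Let $m=\lfloor D/2\rfloor\ge2$ and $M=D^3$. Take a shattered set $Y$ of size $2m$ and sort it lexicographically. Let $Y_0$ contain its odd positions and $Y_1$ its even positions. For each $z\in\{0,1\}^{Y_1}$, fix $R_z\in\mathcal R$ that equals $1$ on $Y_0$ and $z$ on $Y_1$.

A prompt $x$ is a table of independent tokens $x_{j,u}$, indexed by $j\in[M]$ and by proper prefixes $u$ of elements of $Y$. The token $x_{j,u}$ is distributed as the next token of a uniform element of $Y$ extending $u$.

Policy $\pi_j$ plays $x_{j,u}$ at $u$, and plays token $1$ at all other prefixes. The responses $y_j(x)$ of these policies are independent and uniform on $Y$.

In task $i\in[M]$, draw $x$ and an independent uniform $y^*\in Y$. Then draw $z$ uniformly subject to
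$$R_z(y^*)=R_z(y_i(x))=1.\tag{3}$$
Thus $V^{\pi_i}=1$. Every other $\pi_j$ fails with probability $\frac14(1-\frac1{2m})^2\ge\frac18$.

### B.2 Overlap

Call the law under which $x$, $y^*$ and a uniform $z$ are independent the *prior*. The density of task $i$ relative to the prior lies in $[1,4]$ on the event (3) and is zero elsewhere.

The subproblem at a prefix $u$ is determined by
$$\omega=(u,\ z,\ \text{the entries of }x\text{ at and below }u).$$
Under the prior, $\omega$ has the same law whether $u$ is the length-$h$ prefix of $y_i(x)$ or of $y^*$. Call this law $\lambda_h$.

Say that $\omega$ is *good* if $\pi_i$ completes $u$ correctly. In task $i$, the law of $\omega$ along $\pi_i$ has density at most $4$ relative to $\lambda_h$ and is supported on good $\omega$.

Along the demonstration, the density at $\omega$ is at least the prior probability of (3) given $\omega$. Fix a good $\omega$, and let $Y_u$ be the interval of elements of $Y$ extending $u$. Given $\omega$, the two conditions in (3) are independent.

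- The demonstration is uniform on $Y_u$. If $|Y_u|\ge2$, at least a third of $Y_u$ lies in $Y_0$. If $|Y_u|=1$, its element is correct because $\omega$ is good.
- Policy $\pi_i$ reaches $u$ with probability $|Y_u|/2m$ and then succeeds. It reaches each element of $Y_0\setminus Y_u$ with probability $1/2m$. Hence it succeeds with probability at least $1/2$.

The density is therefore at least $1/6$, and $\mu_h^{\pi_i}\le24\mu_h^*$.

### B.3 Information Bound

Let task $0$ impose only $R_z(y^*)=1$. Let $P_i$ be the law of the transcript in task $i$. Give the learner all $2^D$ pairs $(x_t,y_t^*)$ in advance, and let $X$ consist of these pairs and its random seed. It then makes $Q\le D/300\le m/100$ calls.

For $y\in Y_1\setminus\{y_t^*\}$, define
$$\delta_{t,y}=2P_0\big(z_t(y)=1\mid\text{transcript}\big)-1.$$
Set $\delta_{t,y}=0$ for other $y\in Y$.

Given $X$, the free bits $z_t(y)$ are independent and fair under $P_0$, and the answers carry at most $Q\ln2$ nats about them. Subadditivity of entropy and Pinsker's inequality give
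$$\mathbb E_0\Big[\sum_{t,y}\delta_{t,y}^2\ \Big|\ X\Big]\le2Q\ln2.$$

Let $f_{t,y}$ be the fraction of indices $i$ with $y_i(x_t)=y$. This is a function of $X$, and the maximal inequality gives
$$\mathbb E\max_{t,\,y\in Y_1}f_{t,y}\le\frac1{2m}+\sqrt{\frac{\ln(2^Dm)}{2D^3}}\le\frac1m.$$
Write $\delta_t^i=\delta_{t,y_i(x_t)}$ and $\kappa_i=\mathbb E_0\sum_t(\delta_t^i)^2$. Then
$$\frac1M\sum_i\kappa_i=\mathbb E_0\sum_{t,y}f_{t,y}\delta_{t,y}^2\le\frac{2Q\ln2}m\le\frac1{50}.\tag{4}$$

Each answer constrains just one $z_t$, so the posterior remains a product over $t$. This has two consequences.

First, the likelihood ratio of the transcript is
$$\Lambda_i:=\frac{dP_i}{dP_0}=\prod_t(1+\delta_t^i).$$
Second, as answers arrive, the $\delta_t^i$ are martingales starting at zero, and at most one changes per call. They are therefore orthogonal, so $\mathbb E_0(\sum_t\delta_t^i)^2=\kappa_i$.

If all $\delta_t^i\ge-1/2$, then $\ln(1+\delta)\ge\delta-\delta^2$ gives
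$$1-\Lambda_i\le-\ln\Lambda_i\le\Big|\sum_t\delta_t^i\Big|+\sum_t(\delta_t^i)^2.$$
Otherwise $4\sum_t(\delta_t^i)^2\ge1$. Combining the two cases,
$$\mathrm{TV}(P_0,P_i)=\mathbb E_0[1-\Lambda_i]_+\le\sqrt{\kappa_i}+4\kappa_i.$$
By (4) and concavity, the average of this bound over $i$ is less than $1/4$. Hence some $i$ has $P_i(\widehat\pi=\pi_i)\le1/M+1/4\le1/2$. On that task, $\mathbb EV^{\widehat\pi}\le15/16$. ∎

## C Proof of Theorem 2

**Construction.** The tokens are $0,1,\mathsf a,\mathsf e$, and the responses below are padded with $\mathsf e$ to length $H$. A task is indexed by keys $\theta_1,\dots,\theta_M\in\{0,1\}^k$.

With probability $1-4\varepsilon$, the prompt is $\bot$. Its only correct response is $\mathsf e^H$, which is also its demonstration.

Otherwise the prompt is a uniform pair $(m,j)\in[M]\times[J]$, and the problem has a fresh hidden uniform string $w\in\{0,1\}^k$. Writing $\theta_m^r$ for $r$ repetitions of the key, its correct responses are
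$$0^{(j-1)k}\,\mathsf a\,w\qquad\text{and}\qquad0^{(j-1)k}\,\theta_m^r\quad(1\le r\le J-j+1).$$
There are at most $J+1\le H$ of them. The demonstrator shows the first response, with one exception. When $j=1$, with probability $1/C$ it shows the *long demonstration* $\theta_m^J$.

The class contains a policy $\pi_\vartheta$ for every tuple of keys $\vartheta$. It plays $\mathsf e$ on $\bot$ and whenever the prefix contains $\mathsf e$. In all other cases, on prompt $(m,j)$ at height $h$, it plays

- $0$, if $h<(j-1)k$;
- $\mathsf e$, if $h>(j-1)k$ and $k$ divides $h$;
- bit $(h\bmod k)+1$ of $\vartheta_m$, otherwise.

Thus $\pi_\theta$ responds with $0^{(j-1)k}\theta_m$ and is always correct.

**Overlap.** The two laws agree at height $0$. At height $h\ge1$, the states visited by $\pi_\theta$ are of three kinds.

1. The prompt is $(m,j)$ and $h\le(j-1)k$. The demonstration on that problem passes through the same state.
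2. The prompt is $(m,j)$ and $(j-1)k<h\le jk$. The subproblem equals the one at height $h$ of the long demonstration for $m$. Indeed, both require finishing the current key and allow up to $J-j$ further repetitions, and the policies' rules agree below both states. The respective probabilities are $4\varepsilon/(MJ)$ and $4\varepsilon/(MJC)$.
3. The prefix contains $\mathsf e$. The subproblem equals the demonstrated one on $\bot$, which has probability at least $1/2$.

These three kinds are charged to disjoint sets of demonstrations. Hence $\mu_h^{\pi_\theta}\le C\mu_h^*$.

**Lower bound.** Draw the keys independently and uniformly. Suppose the learner uses at most $CJM/(16\varepsilon)$ demonstrations in expectation on every task, and at most $Q=2^{k-2}-2$ calls.

Fix $m$. Each requested demonstration is a long demonstration for $m$ with probability $4\varepsilon/(MJC)$. So the learner sees one with probability at most $1/4$.

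Append to the run one test response of $\widehat\pi$ on a fresh problem $(m,j)$. Consider a modified run that stops at the first long demonstration for $m$. It also rejects every call on a prompt $(m,j')$ that does not begin with $0^{(j'-1)k}\mathsf a$. This run is independent of $\theta_m$.

Until it stops, the modified run agrees with the real one unless a call guesses $\theta_m$ in its first key block. The calls and the test response guess this key with probability at most $(Q+1)2^{-k}$. The test response guesses its fresh $w$ with probability at most $2^{-k}$.

The test therefore succeeds with probability at most $1/4+(Q+2)2^{-k}=1/2$. Averaging over $m$ gives $\mathbb EV^{\widehat\pi}\le1-2\varepsilon$, a contradiction. Finally, $JM=(H-1)\log_2|\Pi|/k^2$. ∎

## D Proof of Theorem 3

**Construction.** Let $n=H-1$, and identify $\{0,1\}^n$ linearly with the field $\mathbb F_{2^n}$. Let $\Phi$ be the binary linear space of functions $u\mapsto\mathrm{Tr}(q(u))$. Here $q$ ranges over polynomials of degree at most $g+1$, and $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

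This space is invariant under translation of the input and contains all affine binary functions. By interpolation, a uniform $\varphi\in\Phi$ takes independent fair values at any set of at most $g+2$ points.

The verifier $R_\varphi$ accepts $(u,c)\in\{0,1\}^n\times\{0,1\}$ exactly when $c=\varphi(u)$. Thus $D\le\log_2|\Phi|\le(g+2)n$.

There is a single prompt. The class $\Pi$ has one policy for each string in $\{0,1\}^H$, which plays that string's next bit regardless of the prefix.

In task $(\theta,\sigma)$, each problem has a fresh uniform $\varphi$ conditioned on $\varphi(\theta)=\sigma$. The demonstration is $(u^*,\varphi(u^*))$ for an independent uniform $u^*$. Any policy with response distribution $\pi$ has
$$V^\pi=\tfrac12+\tfrac12\big(\pi(\theta,\sigma)-\pi(\theta,1-\sigma)\big).\tag{5}$$
In particular, the policy $\pi^\circ$ that plays $(\theta,\sigma)$ always succeeds.

**Overlap.** At a prefix $u$ of length $h\le n$, the subproblem is determined by the restriction $\varphi(u\,\cdot)$. For unconditioned $\varphi$, its law $\lambda_h$ is independent of $u$, by translation invariance. Conditioning on an event of probability $1/2$ gives $\mu_h^{\pi^\circ}\le2\lambda_h$.

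If $u$ is not a prefix of $\theta$, some affine function vanishes on all extensions of $u$ and equals $1$ at $\theta$. Adding it to $\varphi$ preserves the restriction and flips $\varphi(\theta)$. The restriction therefore still has law $\lambda_h$ after conditioning. Hence
$$\mu_h^*=(1-2^{-h})\lambda_h+2^{-h}\mu_h^{\pi^\circ}\ge\tfrac12\mu_h^{\pi^\circ}.$$

**Lower bound.** Say that a transcript *touches* $\theta$ if a demonstration or a call begins with $\theta$. Each problem reveals $\varphi$ at no more than $g+1$ points. So a transcript that does not touch $\theta$ has the same probability as it would with unconditioned verifiers.

For uniform $(\theta,\sigma)$, the probability of touching $\theta$ is consequently at most $2Q/2^n$. On the other transcripts, $\sigma$ remains uniform given $\theta$, and (5) averages to $1/2$. Thus $\mathbb EV^{\widehat\pi}\le1/2+Q/2^n$. ∎

## E Proof of Theorem 4

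**Theorem 4 (Formal).** Run LCFT with
$$\eta=\min\Big\{\frac\varepsilon2,\frac1{2CH}\Big\},\quad\rho=2CH\eta,\quad N=\Big\lceil\frac{16dBCH}\varepsilon\Big\rceil,\quad T=\Big\lceil\frac{4\ln|\Pi|}{\eta\varepsilon}\Big\rceil.$$
For every task with verifiers in $\mathcal R$,
$$\mathbb EV^{\widehat\pi}\ge\max_{\pi\in\Pi}V_C^\pi-\varepsilon.$$
The algorithm draws $T$ problems and makes at most $(B+2)N$ calls on each. It uses at most $1+8CH\ln|\Pi|/\varepsilon$ demonstrations in expectation.

The resource bounds follow directly from the algorithm. The guarantee is proved in three steps: the objective is optimistic for every policy, it is nearly unbiased under $p_t$, and multiplicative weights connect the two.

### E.1 Optimism

**Lemma 7.** Consider any $[0,1]$-valued critics that are exact at leaves and whose law at $s$ depends only on $\tau(s)$. Then $\mathcal J(\pi)\ge V_C^\pi$ for every $\pi\in\Pi$.

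Local critics satisfy these conditions for every fixed $p$. The law of the sampled completions, their labels, and the completion law of each policy all depend only on $\tau(s)$. No accuracy is required in this lemma.

*Proof.* Fix $\pi$. Taking expectations over the critics' randomness, define
$$F(s)=\mathbb E\,\widehat V_s(\pi),\qquad\Delta(s)=\Big[\sum_a\pi(a\mid s)F(sa)-F(s)\Big]_+.$$
Both depend only on $\tau(s)$. Jensen's inequality gives $\Delta(s)\le\mathbb E\,b_s(\pi)$.

Run $\pi$ on a fresh problem. Let $I_h$ indicate that $s_0,\dots,s_{h-1}$ are covered, with $I_0=1$. Since $I_{h+1}$ is determined before the action at $s_h$ is drawn,
$$\begin{aligned}
\mathbb E[I_{h+1}F(s_{h+1})]&\le\mathbb E[I_{h+1}F(s_h)]+\mathbb E[I_{h+1}\Delta(s_h)]\\
&\le\mathbb E[I_hF(s_h)]+C\,\mathbb E\,\Delta(s_h^*).
\end{aligned}$$
The second line uses $I_{h+1}\le I_h$, the nonnegativity of $F$ and $\Delta$, and the fact that $s_h$ is covered whenever $I_{h+1}=1$.

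Exactness at leaves gives $\mathbb E[I_HF(s_H)]=V_C^\pi$. Summing over $h$ yields
$$V_C^\pi\le\mathbb EF(s_0)+C\sum_{h=0}^{H-1}\mathbb E\,b_{s_h^*}(\pi)=\mathcal J(\pi).\qquad∎$$

### E.2 Accuracy under the Current Distribution

Let $e_s(\pi)=|\widehat V_s(\pi)-V^\pi(s)|$. True values satisfy $V^\pi(s)=\sum_a\pi(a\mid s)V^\pi(sa)$, so
$$b_s(\pi)\le e_s(\pi)+\sum_ae_{sa}(\pi).\tag{6}$$

**Lemma 8.** Let $\gamma=2d/(N+1)$. For every $p$ and every state $s$, the local critic built from $p$ satisfies $\mathbb E\sum_\pi p(\pi)e_s(\pi)\le\gamma$.

*Proof.* The error is zero at a leaf. Otherwise, $e_s(\pi)$ is at most the probability that $\widehat R_s$ and $R_s$ disagree on a completion by $\pi$. Averaged over $\pi\sim p$, this completion has the same law as each of the $N$ training completions. Since $R_s\in\mathcal R_h$, Lemma 9 and the Fact in Section 3.1 apply. ∎

Write $\mathbb E_t$ for expectation conditional on the rounds before $t$, and put $g_t=\eta v_t+b_t$. Lemma 8 and (6) give
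$$\mathbb E_t\sum_\pi p_t(\pi)g_t(\pi)\le\eta\sum_\pi p_t(\pi)V^\pi+\eta\gamma+\rho(B+1)\gamma.$$
The last two terms total $\eta\gamma\,(1+2CH(B+1))\le4\eta\gamma BCH\le\eta\varepsilon/2$. Therefore
$$\mathbb E_t\sum_\pi p_t(\pi)g_t(\pi)\le\eta\Big(\sum_\pi p_t(\pi)V^\pi+\frac\varepsilon2\Big).\tag{7}$$

### E.3 Potential Argument

For $v,b\in[0,1]$ and $\eta\le1/2$,
$$\ln(1+\eta v+b)\ge\ln(1+\eta v)+\ln(1+2b/3)\ge\eta v-\frac{\eta^2}2+\frac b2.$$
The last step uses $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, concavity, and $\ln(5/3)>1/2$.

Fix $\pi\in\Pi$, and let $\mathcal J_t$ be the objective (2) with critics built from $p_t$. Since $\rho/2=\eta CH$, Lemma 7 gives
$$\mathbb E_t\ln(1+g_t(\pi))\ge\eta\mathcal J_t(\pi)-\frac{\eta^2}2\ge\eta V_C^\pi-\frac{\eta^2}2.\tag{8}$$

The total weight starts at $|\Pi|$ and is multiplied by $1+\sum_{\pi'}p_t(\pi')g_t(\pi')$ in round $t$. It is always at least the weight of $\pi$. Hence
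$$\sum_{t=1}^T\ln(1+g_t(\pi))\le\ln|\Pi|+\sum_{t=1}^T\sum_{\pi'}p_t(\pi')g_t(\pi').$$
Take expectations, apply (7) and (8), and divide by $\eta T$. This gives
$$\mathbb EV^{\widehat\pi}\ge V_C^\pi-\frac\eta2-\frac{\ln|\Pi|}{\eta T}-\frac\varepsilon2\ge V_C^\pi-\varepsilon.\qquad∎$$

### E.4 Omitted Proofs

**Lemma 9.** Every $\mathcal R_h$ has VC dimension at most $3(D+H\ln B)$.

*Proof.* The class $\mathcal R_h$ is a union of at most $B^H$ classes, one per prefix, each of VC dimension at most $D$. If it shatters $n$ points, Sauer's lemma gives
$$2^n\le B^H\sum_{i\le D}\binom ni\le B^H\,3^D(4/3)^n.$$
Thus $n\le(H\ln B+D\ln3)/\ln(3/2)\le3(D+H\ln B)$. ∎

## F Proof of Theorem 6

Let $\mathcal J_t$ be the objective (2) with the critics of round $t$. Given $\pi_1,\dots,\pi_{t-1}$, these critics are deterministic functions of the subproblem. Lemma 7 therefore gives $\mathcal J_t(\pi)\ge V_C^\pi$ for every $\pi\in\Pi$.

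The empirical objective is an average of $n$ independent terms in $[0,2CH]$. Since $\pi_t$ maximizes it, the maximal inequality of Appendix B gives
$$\mathbb E\,\mathcal J_t(\pi_t)\ge\max_\pi V_C^\pi-2CH\sqrt{\frac{\ln|\Pi|}{2n}}\ge\max_\pi V_C^\pi-\frac\varepsilon2.\tag{9}$$

Now fix the whole sequence $\pi_1,\dots,\pi_T$, and let $e_s^t$ be the error of the round-$t$ critic at $s$. At a non-leaf state, $e_s^t(\pi_t)$ indicates a mistake by the online learner on its $t$-th example. At a leaf it is zero. Thus $\sum_te_s^t(\pi_t)\le L$ at every state, whether or not the algorithm visited it.

Apply this bound at the root, the hint and the hint's children on an independent problem. By (6),
$$\sum_{t=1}^T\mathcal J_t(\pi_t)\le\sum_{t=1}^TV^{\pi_t}+L\big(1+CH(B+1)\big)\le\sum_{t=1}^TV^{\pi_t}+2LBCH.$$
Since $2LBCH/T\le\varepsilon/2$, combining this with (9) proves the guarantee.

Each of the $nT$ examples needs at most $B+2$ critics, and each critic needs at most $T$ verifier calls. ∎
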